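\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\DeclareMathOperator{\ord}{ord}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}

\title{On rational realizations of minimal dimension:\\ a proof by row reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a rational dynamical system is tied to its input by a
differential-algebraic equation, and the system is said to realize this equation.
Pavlov and Pogudin proved that, in characteristic zero, an irreducible
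single-input-single-output equation of order $h$ in the output that has a rational
realization has one with exactly $h$ states. They proved the same for
input-affine rational realizations.

We give a short proof that covers both statements at once. The reduced row echelon
form of the observability matrix satisfies a Riccati equation, which forces it to be
independent of the input. Multiplying the vector field by this matrix and fixing the
surplus states produces the required realization. The argument works over every field of
characteristic zero and for any number of inputs, and we extend it to several outputs.
\end{abstract}

\section{Introduction}

A standard way to model a controlled process is by a system in \emph{the state-space form}
\begin{equation}\label{eq:system}
  \Sigma\colon\qquad \bx' = \bff(\bx,\bu), \qquad y = g(\bx,\bu),
\end{equation}
with \emph{states} $\bx=(x_1,\ldots,x_n)$, \emph{inputs} $\bu=(u_1,\ldots,u_m)$, and
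\emph{output} $y$. When $\bff$ and $g$ are rational, eliminating the states leaves a
polynomial differential equation in $y$ and $\bu$. \emph{The realization problem} is to
go back from such an equation to a system, and a first question is how many states one
should allow.

For equations without inputs, Forsman~\cite{Forsman} identified realizability with
unirationality of the hypersurface defined by the equation. In the presence of inputs,
unobservable states can be removed by the theorems of Sussmann~\cite{Sussmann} (analytic
systems) and N\v{e}mcov\'a and van Schuppen~\cite{NS} (rational systems), but the
resulting state space need not be an affine space. Pavlov and
Pogudin~\cite[Theorem~3.2]{PP} showed, for $m=1$, that one can keep the
form~\eqref{eq:system} and still bring the number of states down to the order of the
equation. They also showed that this can be done within the class of input-affine systems.
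Falkensteiner, Pavlov, and Sendra use this theorem and note that its proof does not need an
algebraically closed field~\cite[Remark~2.15]{FPS}.

The difficulty is to keep derivatives of the input out of the smaller system. The proof
in~\cite{PP}, the only one we know of, expands the Lie derivatives of $g$ as polynomials in
the derivatives of the input. It finds the transcendence degree of their coefficients by
induction on the number of monomials, and then analyzes two expanded linear systems, one
for each class of realizations. Such coefficients were studied earlier by Wang and
Sontag~\cite{WS89} for input-affine systems. Recently Demin, Pogudin, and
Rackauckas~\cite[Theorem~4.1]{DPR} proved that, suitably normalized, they are observable
for all rational systems. Their proof uses induction on orders and Pad\'e approximation.

The purpose of this note is to prove the theorem of Pavlov and Pogudin without looking at
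these coefficients. We show that the reduced row echelon form $R$ of the observability
matrix does not involve the inputs (Lemma~\ref{lem:key}). The smaller system is then
$R\bff$ with the surplus states set to constants, and it is visibly input-affine if the
original one is. Lemma~\ref{lem:key} could be deduced from the stronger result
in~\cite{DPR}. Here it is obtained by differentiating one matrix identity, and the only
outside result we need is the Jacobian criterion for algebraic independence.

Several ingredients are borrowed. Fixing the surplus states while keeping a Jacobian minor
nonzero is the approach of~\cite{PP}, and the highest derivative of the input is exploited
in both~\cite{PP} and~\cite{DPR}. The invariance of the observability codistribution under
the dynamics is classical~\cite{HK,CMP}, as is the description of invariant subspaces by
Riccati equations. Our contribution is to combine these so that the coefficient analysis
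and the case distinction are no longer needed.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:theory} contains the proof
and its extension to several outputs. In Section~\ref{sec:example} we carry out the
construction on an example.

\section{Preliminaries}\label{sec:prelim}

Everywhere below, $k$ is a field of characteristic zero whose elements are constants.

\subsection{Differential algebra}

We write $z^{(\infty)}$ for the sequence of indeterminates $z,z',z'',\ldots$, and likewise
for tuples. For $P\in k[y^{(\infty)},\bu^{(\infty)}]$, the order $\ord_y P$ is the largest
$i$ such that $P$ involves $y^{(i)}$, or $-1$ if there is none.

\begin{notation}
Put $K:=k(\bu^{(\infty)})$, $E:=K(\bx)$, and $\partial_j:=\partial/\partial x_j$. The
\emph{gradient} of $a\in E$ is the row $\nabla a:=(\partial_1a,\ldots,\partial_na)$.
Derivations act on matrices entrywise. For a matrix or a row $N$, we denote its first $h$
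columns by $N_{\leqslant h}$.
\end{notation}

\emph{The Jacobian criterion} (see \cite[Chapter~VIII, \S5]{Lang}) states that
$q_1,\ldots,q_s\in E$ are algebraically independent over $K$ if and only if
$\nabla q_1,\ldots,\nabla q_s$ are linearly independent over $E$.

\subsection{Elimination and realization}

A \emph{rational system of dimension $n\geqslant 0$} is a system~\eqref{eq:system} in which
$g$ and the entries of the column $\bff=(f_1,\ldots,f_n)^T$ lie in $k(\bx,\bu)$. It is
\emph{input-affine} if they lie in $k(\bx)+k(\bx)u_1+\dots+k(\bx)u_m$.

Let $Q\in k[\bx,\bu]$ be a common denominator of $\bff$ and $g$. In
$k[\bx^{(\infty)},y^{(\infty)},\bu^{(\infty)}]$, take the differential ideal generated by
$Qy-Qg$ and all $Qx_j'-Qf_j$, and let $I_\Sigma$ be its saturation at $Q$. The
\emph{ideal of input-output relations} is
$J_\Sigma:=I_\Sigma\cap k[y^{(\infty)},\bu^{(\infty)}]$.

\begin{definition}[Realization, as in~\cite{PP}]
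The system $\Sigma$ is a \emph{realization} of an irreducible polynomial
$P\in k[y^{(\infty)},\bu^{(\infty)}]$ if $P\in J_\Sigma$ and no nonzero element of
$J_\Sigma$ has smaller order in $y$.
\end{definition}

\section{Theory}\label{sec:theory}

\subsection{Realizations in terms of Lie derivatives}

\begin{notation}[Lie derivatives]
To $\Sigma$ we attach the following derivation $\LL$ of $E$:
\[
  \LL:=\sum_{j=1}^n f_j\partial_j+D,\qquad\text{where}\qquad
  D:=\sum_{s=1}^m\sum_{r\geqslant0}u_s^{(r+1)}\frac{\partial}{\partial u_s^{(r)}}.
\]
The \emph{Lie derivatives of the output} are $p_i:=\LL^i(g)$ for $i\geqslant 0$.
\end{notation}

The next lemma is a standard restatement of the definitions.

\begin{lemma}\label{lem:criterion}
The ideal $J_\Sigma$ is the kernel of the substitution $y^{(i)}\mapsto p_i$. Consequently,
$\Sigma$ realizes an irreducible $P$ with $\ord_yP=h$ if and only if $P$ vanishes under this
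substitution and $\nabla p_0,\ldots,\nabla p_{h-1}$ are linearly independent over $E$.
\end{lemma}

\begin{proof}
Let $\varphi\colon k[\bx^{(\infty)},y^{(\infty)},\bu^{(\infty)}]\to(E,\LL)$ be the
homomorphism of differential $k$-algebras that fixes $\bx$ and $\bu$ and sends $y$ to $g$.
It annihilates $I_\Sigma$. Conversely, let $\varphi(a)=0$. Using the equations of $\Sigma$
and their derivatives to eliminate $y^{(\infty)},\bx',\bx'',\ldots$, we find $N\geqslant0$
and $b\in k[\bx,\bu^{(\infty)}]$ with $Q^Na-b\in I_\Sigma$. Then $b=\varphi(b)=0$, so
$a\in I_\Sigma$. This proves the first claim.

Hence $J_\Sigma$ has no nonzero element of order less than $h$ exactly when
$p_0,\ldots,p_{h-1}$ are algebraically independent over $K$. The Jacobian criterion gives
the second claim.
\end{proof}

\subsection{Realizations of minimal dimension}

We now come to the main statement. For $m=1$ and algebraically closed $k$, it
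is~\cite[Theorem~3.2]{PP}.

\begin{theorem}\label{thm:main}
Let $P\in k[y^{(\infty)},\bu^{(\infty)}]$ be irreducible, and let $h=\ord_yP$. If $P$ has a
rational (resp., input-affine rational) realization, then it has a rational (resp.,
input-affine rational) realization of dimension~$h$.
\end{theorem}

The proof rests on the following lemma, which holds for every rational system $\Sigma$.

\begin{lemma}\label{lem:key}
Let $S\subset E$, and let $W$ be the $E$-span of the gradients of the elements of $S$.
Assume that $\nabla\LL(p)\in W$ for all $p\in S$. If $W$ is the row space of an $h\times n$
matrix $R$ over $E$ such that $R_{\leqslant h}$ is the identity matrix, then the entries
of $R$ lie in $k(\bx)$.
\end{lemma}

\begin{proof}
Let $F$ be the matrix with rows $\nabla f_1,\ldots,\nabla f_n$. For a row $w\in E^n$, put
$T(w):=\LL(w)+wF$. The map $T$ is additive, and for $a\in E$ the product rule gives
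\[
  T(\nabla a)=\nabla\LL(a)\qquad\text{and}\qquad T(aw)=\LL(a)\,w+a\,T(w).
\]
Hence $T(W)\subset W$, so the rows of $\LL(R)+RF$ lie in $W$. Since $R_{\leqslant h}$ is the
identity, we have $\LL(R)_{\leqslant h}=0$, and every $w\in W$ equals $w_{\leqslant h}R$.
This yields the Riccati equation
\begin{equation}\label{eq:riccati}
  \LL(R)=(RF)_{\leqslant h}\,R-RF.
\end{equation}
Suppose that $R$ depends on $u_s^{(r)}$ for some $s$ and some $r\geqslant0$, and take $r$
maximal. Neither $R$ nor $\bff$ involves $u_s^{(r+1)}$, so
differentiating~\eqref{eq:riccati} with respect to $u_s^{(r+1)}$ gives
$\partial R/\partial u_s^{(r)}=0$. In characteristic zero this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Sigma$ be a realization of $P$ of dimension $n$. By Lemma~\ref{lem:criterion}, we have
$h\geqslant 0$, and the \emph{observability matrix} $M$ with rows
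$\nabla p_0,\ldots,\nabla p_{h-1}$ has rank $h$. (For $h=0$, the matrices below are empty
and $\det A=1$.) The row space of $M$ contains $\nabla p_h$ by the Jacobian criterion,
because $P$ is an algebraic relation between $p_0,\ldots,p_h$ over $K$. Renumber the states
so that $A:=M_{\leqslant h}$ is invertible, and set
\[
  R:=A^{-1}M,\qquad (v_1,\ldots,v_h)^T:=R\,\bff.
\]
By Lemma~\ref{lem:key} with $S=\{p_0,\ldots,p_{h-1}\}$, the entries of $R$ lie in $k(\bx)$.
Thus $v_1,\ldots,v_h$ lie in $k(\bx,\bu)$, and they are affine in $\bu$ if $\Sigma$ is
input-affine. Since $p_{i+1}=(\nabla p_i)\bff+D(p_i)$ and $M\bff=A(R\bff)$, we have
\begin{equation}\label{eq:recursion}
  p_{i+1}=\sum_{j=1}^h v_j\,\partial_jp_i+D(p_i)\qquad\text{for }0\leqslant i<h.
\end{equation}

In~\eqref{eq:recursion} the states $x_{h+1},\ldots,x_n$ are only parameters. Substitute
integers for them in such a way that the denominators of $\bff$, $g$, $R$ and the numerator
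and denominator of $\det A$ remain nonzero. The fractions in $E$ whose denominator remains
nonzero form a $K$-algebra $\OO$. It contains $\bff$ and $g$ and is closed under all partial
derivatives, so it contains every $p_i$. The substitution is a $K$-algebra homomorphism
$\OO\to K(x_1,\ldots,x_h)$, $a\mapsto\bar a$, which commutes with
$\partial_1,\ldots,\partial_h$ and $D$. Applying it to~\eqref{eq:recursion}, we see that
$\bar p_0,\ldots,\bar p_h$ are the Lie derivatives of the output of the system
\begin{equation}\label{eq:reduced}
  \overline{\Sigma}\colon\qquad x_1'=\bar v_1,\quad\ldots,\quad x_h'=\bar v_h,\qquad y=\bar g.
\end{equation}
They still satisfy $P=0$, and the gradients of $\bar p_0,\ldots,\bar p_{h-1}$ are the rows of
the invertible matrix $\bar A$. By Lemma~\ref{lem:criterion}, the rational system
$\overline{\Sigma}$ realizes $P$. It is input-affine if $\Sigma$ is.
\end{proof}

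\subsection{Several outputs}

The same construction applies to a system with outputs $y_1=g_1,\ldots,y_\ell=g_\ell$. The
ideal $J_\Sigma$ is defined as before, with one generator $Qy_t-Qg_t$ of $I_\Sigma$ for each
output. The proof of Lemma~\ref{lem:criterion} shows that $J_\Sigma$ is the kernel of the
substitution $y_t^{(i)}\mapsto\LL^i(g_t)$.

\begin{proposition}
Let $\Sigma$ be a rational system with $\ell$ outputs. Put
$S:=\{\LL^i(g_t)\mid i\geqslant0,\ 1\leqslant t\leqslant\ell\}$ and
$h:=\operatorname{trdeg}_KK(S)$. Then there is a rational system $\overline\Sigma$ of
dimension $h$ with $J_{\overline\Sigma}=J_\Sigma$, which is input-affine if $\Sigma$ is.
\end{proposition}

\begin{proof}
Choose a transcendence basis $q_1,\ldots,q_h\in S$ of $K(S)$ over $K$, and let $M$ have rows
$\nabla q_1,\ldots,\nabla q_h$. By the Jacobian criterion, $M$ has rank $h$ and its row space
contains $\nabla p$ for every $p\in S$. Since $\LL(S)\subset S$, Lemma~\ref{lem:key} applies,
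and we define $A$, $R$, $v_j$, and $\overline\Sigma$ as in the proof of
Theorem~\ref{thm:main}. For $p\in S$ we have $\nabla p=(\nabla p)_{\leqslant h}R$, so
$\LL(p)=\sum_{j\leqslant h}v_j\partial_jp+D(p)$. Hence the substitution $a\mapsto\bar a$ takes
the Lie derivatives of the outputs of $\Sigma$ to those of $\overline\Sigma$.

It remains to show that the substitution is injective on $K[S]$. It is injective on
$K[q_1,\ldots,q_h]$ because $\det\bar A\neq0$. Any nonzero $b\in K[S]$ satisfies a polynomial
equation over $K[q_1,\ldots,q_h]$ with a nonzero constant term $b_0$. Then $b$ divides $b_0$
in $K[S]$, and $\bar b_0\neq0$ implies $\bar b\neq0$.
\end{proof}

\section{Example}\label{sec:example}

The polynomial $P=uy''-y^2u^2-y'u'$ comes from~\cite[Section~8]{WS92} and is also treated
in the appendix of~\cite{PP}. Consider the input-affine system
\[
  x_1'=x_2x_3u,\qquad x_2'=\frac{x_1^2}{x_3}-x_2u,\qquad x_3'=x_3u,\qquad y=x_1.
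\]
Here $p_0=x_1$, $p_1=x_2x_3u$, and $p_2=x_1^2u+x_2x_3u'$, so the system realizes $P$ with one
state too many. We compute
\[
  M=\begin{pmatrix}1&0&0\\0&x_3u&x_2u\end{pmatrix},\qquad
  R=\begin{pmatrix}1&0&0\\0&1&x_2/x_3\end{pmatrix},\qquad
  R\bff=\begin{pmatrix}x_2x_3u\\x_1^2/x_3\end{pmatrix}.
\]
The input occurs in $M$ but not in $R$, in agreement with Lemma~\ref{lem:key}. With $x_3=1$,
the system~\eqref{eq:reduced} is the two-dimensional realization
\[
  x_1'=x_2u,\qquad x_2'=x_1^2,\qquad y=x_1.
\]
The multiplication by $R$ cannot be skipped. If one just deletes the third equation and sets
$x_3=1$, then $P$ evaluates to $-x_2u^3\neq0$ on the Lie derivatives of the output.

\begin{thebibliography}{99}

\bibitem{CMP}
G.~Conte, C.~H. Moog, and A.~M. Perdon.
\emph{Algebraic Methods for Nonlinear Control Systems}. 2nd ed., Springer, 2007.

\bibitem{DPR}
A.~Demin, G.~Pogudin, and C.~Rackauckas.
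Observable functions of rational ODE models and how to find them.
arXiv:2609.06134, 2026.

\bibitem{FPS}
S.~Falkensteiner, D.~Pavlov, and J.~R. Sendra.
On real and observable rational realizations of input-output equations.
arXiv:2303.16799, 2023.

\bibitem{Forsman}
K.~Forsman.
On rational state space realizations.
In \emph{Nonlinear Control Systems Design 1992}, IFAC Symposia Series, Pergamon, 1993.

\bibitem{HK}
R.~Hermann and A.~J. Krener.
Nonlinear controllability and observability.
\emph{IEEE Trans. Automat. Control} 22 (1977), 728--740.

\bibitem{Lang}
S.~Lang.
\emph{Algebra}. Revised 3rd ed., Springer, 2002.

\bibitem{NS}
J.~N\v{e}mcov\'a and J.~H. van Schuppen.
Realization theory for rational systems: minimal rational realizations.
\emph{Acta Appl. Math.} 110 (2010), 605--626.

\bibitem{PP}
D.~Pavlov and G.~Pogudin.
On realizing differential-algebraic equations by rational dynamical systems.
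In \emph{Proceedings of ISSAC 2022}, ACM, 2022. arXiv:2203.03555.

\bibitem{Sussmann}
H.~J. Sussmann.
Existence and uniqueness of minimal realizations of nonlinear systems.
\emph{Math. Systems Theory} 10 (1976), 263--284.

\bibitem{WS89}
Y.~Wang and E.~D. Sontag.
On two definitions of observation spaces.
\emph{Systems Control Lett.} 13 (1989), 279--289.

\bibitem{WS92}
Y.~Wang and E.~D. Sontag.
Algebraic differential equations and rational control systems.
\emph{SIAM J. Control Optim.} 30 (1992), 1126--1149.

\end{thebibliography}

\end{document}
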